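# A SHORT PROOF OF EXISTENCE FOR VECTOR VARIATIONAL-LIKE INEQUALITIES WITH RELAXED η-α PSEUDOMONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Huang proved four existence theorems for vector variational-like inequalities with relaxed η-α pseudomonotone or demipseudomonotone mappings in reflexive Banach spaces. These theorems assume convexity and continuity of the data, and a closed convex domain that is bounded or on which a coercivity condition holds. We obtain all four from one short argument, which applies Brouwer's theorem to an explicit self-mapping of a polytope. No KKM theorem, set-valued fixed point theorem or passage to the limit over subspaces is used. In the demipseudomonotone case, the argument also removes the convexity of α and weakens the assumptions of skew-symmetry and finite-dimensional continuity.

*Mathematics subject classification:* 49J40, 47H10.

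*Key words and phrases:* Vector variational-like inequality; relaxed η-α pseudomonotonicity; demipseudomonotonicity; Brouwer's theorem.

## 1. Introduction and Preliminaries

Chen [4] studied variational inequalities for operators $A(u,v)$ that are completely continuous in $u$ and monotone in $v$. Monotonicity was relaxed by an error term $\alpha$ in the work of Fang and Huang [6], and pseudomonotonicity in that of Bai, Zhou and Ni [1]. Wu and Huang [11] carried these notions over to vector inequalities.

The proofs in [11] have three stages. A Minty-type equivalence and Fan's KKM theorem settle the pseudomonotone case on bounded sets. For the demipseudomonotone case, this result is applied on each finite-dimensional subspace with one variable frozen. The solution mapping is shown to be convex-valued and upper semicontinuous, the Kakutani-Fan-Glicksberg theorem gives a fixed point, and a weak limit is taken over the subspaces. Finally, unbounded sets are treated by solving on a ball and extending the inequality.

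In this paper the three stages are replaced by the proof of Lemma 1.2. Two observations make this possible. First, Minty's argument along a segment moves only the second variable of $A$, so the first variable can be the unknown itself throughout and needs no fixed point argument of its own. Second, the test point given by that argument is arbitrarily close to the unknown, so the same step deals with unbounded sets. Theorems 2.1, 2.2, 3.1 and 3.2 below contain the theorems with the same numbers in [11], and each follows by checking the hypotheses of the lemma.

The tools are classical. The segment argument is due to Minty [9], and its relaxed form appears in [1, 6, 11]. Combining a finite partition of unity with Brouwer's theorem is the method of Browder [3], and distance functions are the usual weights when the KKM lemma is derived from Brouwer's theorem (see [2]). The closest model for our argument is Tarafdar's direct proof [10] for scalar monotone operators on compact convex sets. Other short proofs for monotone operators are in [5, 12].

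Dual problems that retain the unknown as a parameter occur in László's work on trifunctions [8]. His Theorem 3.12 assumes that the dual expression is convex in the test point, which is not available here. Brouwer's theorem is applied to relaxed η-α pseudomonotone multifunctions in [7], where the two-variable case is treated by finite-dimensional approximation.

Throughout, $K$ is a nonempty closed convex subset of a real reflexive Banach space $X$. For $r>0$, the set
$$K_r=\{x\in K:\|x\|\leqslant r\}$$
is therefore convex and weakly compact. The real Banach space $Y\neq\{0\}$ is ordered by a pointed closed convex cone $P$ with nonempty interior: $a\leqslant b$ means $b-a\in P$, and $a<b$ means $b-a\in\operatorname{int}P$. Since $P$ is pointed and $0\notin\operatorname{int}P$, no vector satisfies both $a\geqslant0$ and $a<0$. Convexity of a $Y$-valued mapping refers to this order. We write $\langle S,w\rangle$ for the value at $w$ of a bounded linear operator $S\in L(X,Y)$.

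We fix $p>1$ and mappings $\eta:K\times K\to X$ and $\alpha:X\to Y$ such that $\alpha(tz)=t^p\alpha(z)$ for $t>0$ and $z\in X$. The following terminology is that of [11].

**DEFINITION 1.1.** We call $T:K\to L(X,Y)$ *relaxed η-α pseudomonotone* if, for all $x,y\in K$,
$$\langle Tx,\eta(y,x)\rangle\not<0\ \Longrightarrow\ \langle Ty,\eta(y,x)\rangle\geqslant\alpha(y-x).\tag{1.1}$$

**DEFINITION 1.2.** We call $T:K\to L(X,Y)$ *η-hemicontinuous* if, for all $x,y\in K$,
$$\langle T(x+t(y-x)),\eta(y,x)\rangle\to\langle Tx,\eta(y,x)\rangle\quad\text{as }t\to0^+.$$

**DEFINITION 1.3.** A mapping from a subset of $X$ into a Banach space is *completely continuous* if it is continuous from the weak topology to the norm topology.

**LEMMA 1.1.** (Brouwer; see [2]) *Every continuous self-mapping of a nonempty compact convex subset of a finite-dimensional normed space has a fixed point.*

**LEMMA 1.2.** *Let $A:K\times K\to L(X,Y)$, let $r>0$ with $K_r\neq\emptyset$, and put*
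$$M(x,y)=\langle A(x,y),\eta(y,x)\rangle-\alpha(y-x).$$
*Suppose that*

(i) *$A(x,\cdot)$ is η-hemicontinuous and relaxed η-α pseudomonotone for each $x\in K$;*

(ii) *$\eta(x,x)=0$ and $y\mapsto\langle A(x,z),\eta(y,x)\rangle$ is convex, for all $x,z\in K$;*

(iii) *$M(\cdot,y)$ is completely continuous on $K_r$ for each $y\in K_r$;*

(iv) *for each $x\in K$ with $\|x\|=r$, some $y\in K_r$ satisfies $\langle A(x,x),\eta(y,x)\rangle\notin P$.*

*Then there is $x\in K_r$ such that $\langle A(x,x),\eta(y,x)\rangle\geqslant0$ for all $y\in K$.*

*Proof.* Suppose not. Given $x\in K_r$, choose $y\in K$ with $\langle A(x,x),\eta(y,x)\rangle\notin P$, using (iv) to take $y\in K_r$ if $\|x\|=r$. Whether $\|x\|<r$ or $\|x\|=r$, the point $y_t=x+t(y-x)$ lies in $K_r$ for small $t>0$. By (ii),
$$t^{-1}M(x,y_t)\leqslant\langle A(x,y_t),\eta(y,x)\rangle-t^{p-1}\alpha(y-x).$$
As $t\to0^+$, the right side tends to $\langle A(x,x),\eta(y,x)\rangle\notin P$. Since $P$ is closed, the right side is outside $P$ for small $t$, and hence so is $M(x,y_t)$.

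Thus the sets $\{x\in K_r:M(x,y)\notin P\}$, $y\in K_r$, cover $K_r$. They are weakly open by (iii), so finitely many of them, given by $y_1,\dots,y_n\in K_r$, already cover $K_r$. The weights
$$\lambda_i(x)=\frac{\operatorname{dist}(M(x,y_i),P)}{\sum_{j=1}^n\operatorname{dist}(M(x,y_j),P)}$$
are then well defined and continuous on $K_r$. By Lemma 1.1, the mapping $x\mapsto\sum_i\lambda_i(x)y_i$ has a fixed point $u$ in the convex hull of $y_1,\dots,y_n$.

If $\lambda_i(u)>0$, then $M(u,y_i)\notin P$, and (1.1) applied to $A(u,\cdot)$ gives $\langle A(u,u),\eta(y_i,u)\rangle<0$. By (ii) and the convexity of $\operatorname{int}P$,
$$0=\langle A(u,u),\eta(u,u)\rangle\leqslant\sum_{i=1}^n\lambda_i(u)\langle A(u,u),\eta(y_i,u)\rangle<0,$$
a contradiction. □

## 2. Inequalities with Relaxed η-α Pseudomonotone Mappings

For $T:K\to L(X,Y)$, we look for $x\in K$ satisfying
$$\langle Tx,\eta(y,x)\rangle\geqslant0,\quad\forall y\in K.\tag{2.1}$$
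Such a point also solves the problem of [11], which has $\not<0$ in place of $\geqslant0$.

**THEOREM 2.1.** *Let $K$ be bounded, and let $T:K\to L(X,Y)$ be η-hemicontinuous and relaxed η-α pseudomonotone. Suppose that*

(i) *$\eta(x,x)=0$ for all $x\in K$;*

(ii) *for each $z\in K$, the expression $\langle Tz,\eta(y,x)\rangle$ is convex in $y$ for fixed $x$, and completely continuous in $x$ for fixed $y$;*

(iii) *$\alpha$ is completely continuous.*

*Then (2.1) has a solution.*

*Proof.* Apply Lemma 1.2 with $A(x,y)=Ty$ and $r>\sup_{x\in K}\|x\|$. Its conditions (i)–(iii) hold by assumption, and (iv) is vacuous. □

**THEOREM 2.2.** *In Theorem 2.1, boundedness of $K$ may be replaced by the existence of $r>0$ and $y_0\in K_r$ such that*
$$\langle Tz,\eta(y_0,z)\rangle\notin P,\quad\forall z\in K\text{ with }\|z\|=r.\tag{2.2}$$

*Proof.* Apply Lemma 1.2 with $A(x,y)=Ty$ and this $r$. Condition (iv) now follows from (2.2). □

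**REMARK 2.1.** Theorem 2.1 has the same hypotheses as [11, Theorem 2.1]. In [11, Theorem 2.2] it is assumed that $\eta(x,y)=-\eta(y,x)$, that $\langle Tz,\eta(\cdot,y)\rangle$ is convex and completely continuous, and that $\langle Tz,\eta(z,y_0)\rangle>0$ for $z\in K$ with $\|z\|=r$. These conditions imply (i), (ii) and (2.2), so Theorem 2.2 contains that result. The stronger inequality (2.1) is not stated in the theorems of [11], although it occurs in the proof of Lemma 1.3 there.

**REMARK 2.2.** Any proof of [11, Theorem 2.1] also proves Brouwer's theorem, so a tool of that strength is unavoidable. Indeed, let $f$ be a continuous self-mapping of a nonempty compact convex set $K\subset\mathbb R^n$. Take $Y=\mathbb R$, $P=[0,\infty)$ and $\alpha=0$, let $T$ be constantly equal to the first coordinate functional, and put
$$\eta(y,x)=\big((x-f(x))\cdot(y-x)\big)e_1.$$
All the hypotheses hold. Testing a solution $x$ with $y=f(x)$ gives $-\|x-f(x)\|^2\geqslant0$, that is, $f(x)=x$.

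## 3. Inequalities with Relaxed η-α Demipseudomonotone Mappings

For $A:K\times K\to L(X,Y)$, we now look for $x\in K$ satisfying
$$\langle A(x,x),\eta(y,x)\rangle\geqslant0,\quad\forall y\in K.\tag{3.1}$$
Again, this implies the inequality with $\not<0$ considered in [11].

**DEFINITION 3.1.** ([11]) We call $A$ *relaxed η-α demipseudomonotone* if $A(x,\cdot)$ is relaxed η-α pseudomonotone for each $x\in K$, and $\langle A(\cdot,y),w\rangle$ is completely continuous for all $y\in K$ and $w\in X$.

**THEOREM 3.1.** *Let $K$ be bounded and let $A:K\times K\to L(X,Y)$. Suppose that*

(a) *$A$ is relaxed η-α demipseudomonotone;*

(b) *$A(x,\cdot)$ is η-hemicontinuous for each $x\in K$;*

(c) *$\eta(x,x)=0$ for all $x\in K$;*

(d) *$y\mapsto\langle A(x,z),\eta(y,x)\rangle$ is convex for all $x,z\in K$, and $\eta(y,\cdot)$ is completely continuous for each $y\in K$;*

(e) *$\alpha$ is completely continuous.*

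*Then (3.1) has a solution.*

*Proof.* Take $r>\sup_{x\in K}\|x\|$. Only condition (iii) of Lemma 1.2 needs checking. Fix $y\in K_r$. For each $w\in X$, the set $\{\langle A(x,y),w\rangle:x\in K_r\}$ is norm compact, by (a) and the weak compactness of $K_r$. The uniform boundedness principle gives $C=\sup_{x\in K_r}\|A(x,y)\|<\infty$. Hence, for $x,x'\in K_r$,
$$\begin{aligned}\|M(x',y)-M(x,y)\|\leqslant{}&C\|\eta(y,x')-\eta(y,x)\|+\|\langle A(x',y)-A(x,y),\eta(y,x)\rangle\|\\&+\|\alpha(y-x')-\alpha(y-x)\|.\end{aligned}$$
As $x'\to x$ weakly, the three terms tend to zero by (d), (a) and (e), respectively. □

**THEOREM 3.2.** *In Theorem 3.1, boundedness of $K$ may be replaced by the existence of $r>0$ and $y_0\in K_r$ such that*
$$\langle A(z,z),\eta(y_0,z)\rangle\notin P,\quad\forall z\in K\text{ with }\|z\|=r.\tag{3.2}$$

*Proof.* The preceding verification of condition (iii) of Lemma 1.2 is valid for every $r$, and (3.2) gives condition (iv). □

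**REMARK 3.1.** Theorems 3.1 and 3.2 contain [11, Theorems 3.1 and 3.2], in whose statements the letter $T$ stands for $A$. The continuity of $A(x,\cdot)$ on finite-dimensional sections of $K$, assumed there, implies (b), since every segment lies in such a section. The identity $\eta(x,y)=-\eta(y,x)$, also assumed there, gives (c) and transfers complete continuity from the first variable of $\eta$ to the second. It also turns the coercivity condition $\langle A(z,z),\eta(z,y_0)\rangle>0$ into $\langle A(z,z),\eta(y_0,z)\rangle<0$, which implies (3.2). Our remaining hypotheses are among those of [11], and the convexity of $\alpha$ required there is not needed.
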